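# Nonparametric Instrumental Variables Quantile Regression by Convex Programming: The Least Endogenous Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The estimating equation of nonparametric instrumental variables quantile regression is unaffected by increasing transformations of the dependent variable, but its Tikhonov penalty is not. We ask which scale should be used. On the scale of conditional ranks, the penalty measures the endogeneity of the residual. Under a completeness condition and a monotonicity condition, we show that the structural function is the unique least endogenous solution of the equation, even if mixtures of functions count as solutions. The monotonicity condition holds for Gaussian errors and several common copulas, however strong the endogeneity. The function can then be estimated by one convex quadratic program. The estimator is consistent under Lipschitz conditions. Under an additional source-and-margin condition, its mean-square error on the rank scale is $O(n^{-2/(\ell+3)})$ with $\ell$ regressors, and this rate is minimax over the class so defined. In the scalar Gaussian model, which is severely ill-posed, the rate is polynomial for every Lipschitz structural function.

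JEL Codes: C14, C26

Key words: Endogeneity, conditional rank, convex relaxation, Tikhonov regularization, optimal rate

## 1. Introduction

This paper is concerned with the choice of units for $Y$ in the model

$$Y=g(X)+U, \tag{1.1}$$
$$P(U\le 0\mid W)=q. \tag{1.2}$$

Here $X\in\mathbb R^\ell$ may be endogenous, $W$ is an instrument, $q\in(0,1)$ is known, and the data are $n$ independent copies of $(Y,X,W)$. The unknown function $g$ solves

$$P[Y\le\varphi(X)\mid W]=q. \tag{1.3}$$

Horowitz and Lee (2007) write (1.3) as an integral equation, $\mathcal T\varphi=qf_W$, and estimate $g$ by minimizing

$$\|\hat{\mathcal T}\varphi-q\hat f_W\|^2+a_n\|\varphi\|^2. \tag{1.4}$$

Equation (1.3) keeps its form under any increasing transformation of $Y$. The penalty in (1.4) does not, and neither does the condition behind Horowitz and Lee's rate of convergence (assumption 6 of the 2006 version of their paper). That condition bounds the product of a source norm of $g$ and the curvature of $\mathcal T$. Adding a large constant to $Y$ violates it. Is there a scale in which the penalty pulls the estimator toward $g$?

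We use the conditional rank of $Y$ given $X$. The penalty then becomes the variance of $P[Y\le\varphi(X)\mid X]$, which measures the endogeneity of the residual $Y-\varphi(X)$. We obtain three results.

First, under a completeness condition and a monotonicity condition on the dependence between $U$ and $X$, every other solution of (1.3) is more endogenous than $g$. This remains true when mixtures of functions are allowed, so $g$ is the unique solution of a linear program. No smoothness of $g$ is needed. When $X$ is scalar and the instrument acts through a latent index, the monotonicity condition holds if the copula of $(U,X)$ has a negative Hessian determinant. The conclusion fails at some quantile if the determinant is positive anywhere.

Second, a sample analog of the program is a convex quadratic program. It needs no starting value and gives a consistent estimator under Lipschitz conditions.

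Third, under a further source-and-margin condition, the estimator attains the minimax rate on the rank scale. The source condition concerns the endogeneity of $U$ and does not involve $g$. As a consequence, the rate is polynomial in the scalar Gaussian model for every Lipschitz $g$.

Nonparametric estimators of $g$ are studied by Chernozhukov, Imbens, and Newey (2007), Chen and Pouzo (2012), Gagliardini and Scaillet (2012), Dunker et al. (2014), and Feng et al. (2026). They require either the global minimum of a nonconvex criterion or a starting value near $g$. Where rates for $g$ are given, identification is assumed and the nonlinearity of $\mathcal T$ is restricted. Chernozhukov and Hansen (2005), Chen et al. (2014), and Loh (2019) give conditions for identification. For the linear model, Chen and Lee (2018) use mixed integer programming, Kaido and Wüthrich (2021) compute a fixed point of convex subproblems, and Zhu (2018) proves that minimizing the GMM criterion is NP-hard. We know of no earlier nonparametric estimator of $g$ that is computable in polynomial time and has a global guarantee. Our class of distributions and that of Horowitz and Lee are not nested.

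Several ideas are borrowed. Anchor regression (Rothenhäusler et al. 2021) and the estimator of Jakobsen and Peters (2022) choose the best predictor among linear functions that are compatible with the instruments. These are the closest analogs of our selection rule. Relaxation by mixtures is due to Young (1969), and fractional weights appear in the regression rank scores of Gutenbrunner and Jurečková (1992). The proof of Theorem 1 is a Neyman–Pearson argument. The proof of Theorem 2 completes a square as in Engl, Hanke, and Neubauer (1996) and Horowitz and Lee (2007). It also uses a variational inequality like that of Hofmann et al. (2007) and a cube-root bound like that of Kim and Pollard (1990).

Section 2 describes the estimator, and Section 3 gives its properties. Section 4 treats the Gaussian model. Section 5 concludes, and Section 6 contains the proofs.

## 2. The Estimator

Let $F(y\mid x)$ be the distribution function of $Y$ conditional on $X=x$. We assume throughout that it is continuous in $y$. Then $R=F(Y\mid X)$ is uniform on $[0,1]$ and independent of $X$. For a measurable $\varphi$ with values in $[-\infty,\infty]$, define

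$$p_\varphi(x)=F[\varphi(x)\mid x],\qquad p=p_g .$$

If $\varphi$ solves (1.3), then $Ep_\varphi(X)=q$. The function $p_\varphi$ is constant if and only if $\varphi$ is an ordinary conditional quantile. Measuring $Y$ by $R-q$ turns the penalty in (1.4) into $E[p_\varphi(X)-q]^2$.

Define a *rule* to be a measurable function $\xi(y,x)\in[0,1]$ that is non-increasing in $y$. We also write $\xi$ for $\xi(Y,X)$. Each $\varphi$ defines the rule $\xi_\varphi=1\{y\le\varphi(x)\}$. Every rule is almost surely a mixture of these, namely $\xi=\int_0^1\xi_{\varphi_s}ds$ with $\varphi_s(x)=\sup\{y:\xi(y,x)\ge s\}$. For bounded $\Psi$,

$$E[\xi_\varphi\Psi(R)]=E\int_0^{p_\varphi(X)}\Psi(r)\,dr. \tag{2.1}$$

Set $Q(\xi)=E[\xi(R-q)]$. Then $2Q(\xi_\varphi)=E[p_\varphi(X)-q]^2-q^2$. Thus the penalty and (1.3) are both linear in the rule, which leads to the linear program

$$\text{minimize } Q(\xi)\ \text{ over rules satisfying }\ E(\xi\mid W)=q. \tag{2.2}$$

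We say that $g$ is *least endogenous* if $\xi_g$ is the only solution of (2.2), up to null sets. The constraint alone does not single out $\xi_g$. For example, if $U$ is independent of $W$, it is satisfied by suitable mixtures of the rules $\xi_{g+t}$.

To form the estimator, partition the support of $X$ into cells $I_1,\dots,I_J$. Let $n_j$ be the number of observations in $I_j$. For $X_i\in I_j$, set $\hat R_i=(\mathrm{rank}_i-1/2)/n_j$, where $\mathrm{rank}_i$ is the rank of $Y_i$ in that cell. Let $k$ be a measurable positive definite kernel with $k(w,w)\le1$ and a separable reproducing kernel Hilbert space $\mathcal K$. Write $k_w=k(w,\cdot)$. From now on, $\|\cdot\|$ is the norm of $\mathcal K$. For $a_n>0$, define

$$S_n(\xi)=\Big\|\frac1n\sum_{i=1}^n(\xi_i-q)k_{W_i}\Big\|^2+\frac{2a_n}{n}\sum_{i=1}^n\xi_i(\hat R_i-q). \tag{2.3}$$

We minimize $S_n$ over $\xi\in[0,1]^n$, subject to $\xi_i\ge\xi_{i'}$ whenever $i$ and $i'$ are in the same cell and $Y_i<Y_{i'}$. Let $\hat\xi$ be a feasible point whose value is within $1/n$ of the minimum. The estimator is

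$$\hat g(x)=\max\{Y_i: X_i\in I_j,\ \hat\xi_i\ge1/2\},\qquad x\in I_j, \tag{2.4}$$

with $\max\emptyset=-\infty$.

The first term of (2.3) plays the role of the first term of (1.4). Problem (2.3) is a convex quadratic program with $n$ variables and at most $3n$ constraints, so $\hat\xi$ can be computed in polynomial time. It depends on $Y$ only through ranks, so $\hat g$ is equivariant under increasing transformations of $Y$.

We measure error on the rank scale by

$$d^2(\varphi)=E[p_\varphi(X)-p(X)]^2,$$

where the expectation is over $X$ only. Suppose that the conditional density of $Y$ is at least $f_0$ within distance $y_0$ of $g(x)$ for $x$ in some set. Then $d^2(\varphi)/f_0^2$ bounds the integral of $\min(|\varphi-g|,y_0)^2$ over that set with respect to the distribution of $X$.

## 3. Theoretical Properties

### 3.1 Identification

This section gives conditions under which $g$ is least endogenous.

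**Assumption 1**: $X=m(S,U)$ for a function $m$ and a random vector $S$ with the following properties.

(a) For bounded $v$, $E[v(U,X)\mid W]=0$ implies $E[v(U,X)\mid S]=0$.

(b) For almost every $s$, $r_s(u)=F_{U|X}[u\mid m(s,u)]$ is strictly increasing on an interval that contains $0$ and, almost surely, $U$.

Part (a) holds in two quite different situations.

- In an *index design*, $S$ is a function of $(U,X)$ and $U$ is independent of $(S,W)$. Then $E(v\mid W)=E[E(v\mid S)\mid W]$, so (a) holds if $W$ is boundedly complete for $S$. An example is a demand equation in which $S$ is a supply shock shifted by $W$. See Matzkin (2008) and Berry and Haile (2018) for related structures.
- Suppose instead that $S$ is independent of $U$, and that $E(v\mid W)=0$ only for functions $v$ of $U$ alone. Then $E(v\mid S)=Ev=0$. No index restriction is involved here.

Part (b) says that, with $S$ held fixed, raising $U$ raises the conditional rank of $Y$, even though it also moves $X$.

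To state sufficient conditions, call $(U,X)$ *regular* if three things hold. First, $X$ is scalar, and the marginal distribution functions are continuous and strictly increasing on interval supports. Second, the copula $C$ of $(U,X)$ is twice continuously differentiable on $(0,1)^2$ with $C_{12}>0$, where subscripts denote derivatives. Third, each $C_1(v,\cdot)$ maps $(0,1)$ onto itself. In the regular case we take $S=F_{X|U}(X\mid U)$, which is uniform and independent of $U$.

**Proposition 1**: Assumption 1(b) holds in each of the following cases.

(i) $X=S+\kappa U$ for some $\kappa\in\mathbb R^\ell$, $S$ is independent of $U$ and has a bounded, positive density, and $U$ has a positive, strictly log-concave density on $\mathbb R$.

(ii) $(U,X)$ is regular and $C_{11}C_{22}<C_{12}^2$ on $(0,1)^2$. This inequality holds for all Gumbel and Frank copulas and all Clayton copulas with a positive parameter.

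**Theorem 1**: (a) Let assumption 1 hold. Then $g$ is least endogenous. Moreover, for every solution $\varphi$ of (1.3) and every continuous convex function $\Gamma$ on $[0,1]$,

$$E\,\Gamma[p(X)]\le E\,\Gamma[p_\varphi(X)]. \tag{3.1}$$

(b) In an index design with $(U,X)$ regular, suppose that $C_{11}C_{22}>C_{12}^2$ at some point $(q,x_0)$. Then $g$ is not least endogenous.

Inequality (3.1) says that $X$ is less informative, in Blackwell's sense, about the sign of $U$ than about the sign of any other residual that satisfies (1.3). Part (a) identifies $\xi_g$ among structures satisfying assumption 1, without assuming that (1.3) has a unique solution. Part (b) shows that the copula condition is sharp in index designs, apart from the case of equality. The theorem depends on $Y$ only through $R$ and the sign of $U$. It therefore also covers $Y=G(X,U)$, with $G$ continuous and strictly increasing in $U$ and $g=G(\cdot,0)$.

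### 3.2 Consistency

This section bounds the risk of $\hat g$. Define $\pi_j=P(X\in I_j)$, $h_j=\min(1,\operatorname{diam}I_j)$, and $h^2=\sum_j\pi_jh_j^2$.

**Assumption 2**: For some $L\ge1$, the functions $g(x)$, $F(y\mid x)$, and $\mu(y,x)=E(k_W\mid Y=y,X=x)$ are Lipschitz with constant $L$.

**Assumption 3**: For bounded $v(W)$, $E[v(W)k_W]=0$ implies $v(W)=0$ almost surely.

The function $\mu$ is Lipschitz if the conditional distribution of $W$ is Lipschitz in total variation. By equivariance, assumption 2 need only hold after some increasing transformation of $Y$. Assumption 3 holds if $W\in[0,1]$ and $k(w,w')=[1+\min(w,w')]/2$.

Extend the loss to rules by setting $D(\xi)=2E\{(\xi-\xi_g)[R-p(X)]\}$. Then $D(\xi_\varphi)=d^2(\varphi)$ and $0\le D\le1$, and $D(\xi)=0$ only if $\xi=\xi_g$ almost surely. For $c\in(0,1]$ and $\omega\in\mathcal K$, define

$$\Delta_c(\omega)=\sup_\xi\Big\{cD(\xi)-E\big[(\xi-\xi_g)(R-q-\omega(W))\big]\Big\}\ge0 .$$

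This measures how far $\omega$ is from being a Lagrange multiplier for (2.2) with quadratic margin $c$.

**Theorem 2**: Let assumption 2 hold.

(a) There is a constant $A$, depending only on $L$, such that for all $n$, $c\in(0,1]$, and $\omega\in\mathcal K$,

$$E\,d^2(\hat g)\le\frac Ac\Big[\Delta_c(\omega)+a_n\|\omega\|^2+\frac{h^4+n^{-1}}{a_n}\Big]+\frac A{c^2}\Big[h^2+(1+\|\omega\|)^{4/3}\Big(\frac Jn\Big)^{2/3}\Big]. \tag{3.2}$$

(b) Suppose also that assumption 3 holds and $g$ is least endogenous. If $a_n\to0$, $J/n\to0$, and $(h^4+n^{-1})/a_n\to0$, then $E\,d^2(\hat g)\to0$.

### 3.3 Rate of Convergence

Define $b_\omega(r,x)=E[\omega(W)\mid R=r,X=x]$.

**Assumption 4**: There are constants $B>0$ and $c\in(0,1/2)$ and an $\omega\in\mathcal K$ with $\|\omega\|\le B$ such that, for almost every $x$ and all $r\in[0,1]$,

$$\int_{p(x)}^r[t-q-b_\omega(t,x)]\,dt\ge c\,[r-p(x)]^2. \tag{3.3}$$

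Because rules are mixtures, (3.3) implies $\Delta_c(\omega)=0$. Hence it also implies that $g$ is least endogenous. If $b_\omega$ is continuous and $0<p(x)<1$, then (3.3) entails the source condition

$$b_\omega[p(x),x]=p(x)-q. \tag{3.4}$$

The right-hand side is $P(U\le0\mid X=x)-q$, which does not involve $g$.

There are two simple routes to (3.3). In any design, it follows from (3.4) if $b_\omega(\cdot,x)$ is Lipschitz with constant $1-2c$. This is the analog in rank units of Horowitz and Lee's smallness condition. It holds with $\omega=0$ when $X$ is exogenous. The second route requires no smallness.

**Proposition 2**: Consider an index design with $(U,X)$ regular, $C_{12}\le K$, and $(C_{12}^2-C_{11}C_{22})/C_{12}\ge\lambda>0$. If $E[\omega(W)\mid S]=r_S(0)-q$, then (3.3) holds with $c=\lambda/(2K)$, whatever the size of $\omega$.

Let $\mathcal H=\mathcal H(L,B,c)$ be the set of distributions with $X\in[0,1]^\ell$ that satisfy (1.1)–(1.2) and assumptions 2 and 4.

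**Theorem 3**: Let the cells be cubes of side $1/N$, where $N=\lceil n^{1/(\ell+3)}\rceil$, and let $a_n=n^{-2/(\ell+3)}$. Then

$$\sup_{H\in\mathcal H}E_H\,d^2(\hat g)=O(n^{-2/(\ell+3)}).$$

**Theorem 4**: Let $\mathcal K$ have dimension at least 2. Then, with the infimum taken over all estimators,

$$\liminf_{n\to\infty}\ n^{2/(\ell+3)}\inf_{\tilde g}\sup_{H\in\mathcal H}E_H\,d^2(\tilde g)>0.$$

Thus nothing is lost in rate over $\mathcal H$ by requiring a convex estimator. The rate is that of Lipschitz regression in $\ell+1$ dimensions, although $g$ has only $\ell$ arguments. The extra dimension comes from $b_\omega$, which is a regression of the instrument on both $Y$ and $X$. The class $\mathcal H$ allows the derivative of $\mathcal T$ to be singular, and the proof of Theorem 4 uses such distributions.

## 4. Gaussian Model

Let $(\varepsilon,X,W)$ be jointly normal with standard normal components, and let $\varepsilon$ be independent of $W$. Set $U=\varepsilon-z_q$, where $z_q=\Phi^{-1}(q)$. Define

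$$\rho=\operatorname{corr}(\varepsilon,X),\qquad S=\frac{X-\rho\varepsilon}{\sqrt{1-\rho^2}},\qquad\gamma=\operatorname{corr}(W,S).$$

Assume that $|\rho|<1$ and $0<|\gamma|<1$. Let $\alpha(w)=1/2+\pi^{-1}\arctan w$ and $k(w,w')=\{1+\min[\alpha(w),\alpha(w')]\}/2$. Use $a_n=n^{-1/2}$ and $J=\lceil n^{1/4}\rceil$ cells of equal length in $\alpha(x)$. These choices do not depend on $\rho$, $\gamma$, or $g$.

**Theorem 5**: Let $g$ be Lipschitz. If $\rho^2(1-\gamma^2)<\gamma^2$, then $E\,d^2(\hat g)=O(n^{-1/2})$. Otherwise,

$$E\,d^2(\hat g)=O(n^{-\nu})\quad\text{for every }\ \nu<\frac{\gamma^2}{2\rho^2(1-\gamma^2)}.$$

The conditional expectation operator from $S$ to $W$ has singular values $|\gamma|^j$, so the problem is severely ill-posed. In such problems, bounds based on finite smoothness of $g$ are logarithmic in $n$ (Chen and Pouzo 2012). On the rank scale, the ill-posed inversion acts only on the endogeneity, which here is analytic. Control function estimators can also avoid logarithmic rates in this model (Imbens and Newey 2009), but they impose a triangular first stage. The program (2.3) uses no model of the first stage.

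## 5. Conclusions

Measuring the dependent variable by its conditional rank turns the Tikhonov penalty into a measure of endogeneity. Under assumption 1 or assumption 4, the penalty selects the structural function even after the estimating equation has been convexified. The resulting estimator is computable in polynomial time and rate optimal over $\mathcal H$.

Least endogeneity is a real restriction, as Theorem 1(b) shows. Our rates use only Lipschitz smoothness. We have not studied smoother classes, data-based choices of $J$ and $a_n$, or the estimator's performance in simulations.

## 6. Mathematical Appendix: Proofs of Theorems

### 6.1 Proofs of Propositions 1 and 2

*Proposition 1(i).* The argument is of the type used by Efron (1965). Given $X=s+\kappa u$, the density of $U$ at $u-t$ is proportional to $f_U(u-t)f_S(s+\kappa t)$. Therefore,

$$\frac{r_s(u)}{1-r_s(u)}=\frac{\int_0^\infty f_U(u-t)f_S(s+\kappa t)\,dt}{\int_{-\infty}^0 f_U(u-t)f_S(s+\kappa t)\,dt}.$$

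For $u'>u$, strict log-concavity makes $f_U(u'-t)/f_U(u-t)$ strictly increasing in $t$. So the odds are strictly increasing in $u$.

*Proposition 1(ii).* Transform $U$ and $X$ to uniform variables with values $(v,x)$. Then $S=C_1(v,x)$ and $R=C_2(v,x)$. By the implicit function theorem, $x=m(s,v)$ is continuously differentiable with $\partial m/\partial v=-C_{11}/C_{12}$. Hence $r(s,v)=C_2[v,m(s,v)]$ satisfies

$$\partial r/\partial v=(C_{12}^2-C_{11}C_{22})/C_{12}. \tag{6.1}$$

This proves the first claim.

Now let $C=\psi(t_1+t_2)$ with $t_1=\psi^{-1}(v)$ and $t_2=\psi^{-1}(x)$. Set $e=-\psi'/\psi''>0$. Then $C_2=\psi'(t_1+t_2)/\psi'(t_2)$ and $C_1=\psi'(t_1+t_2)/\psi'(t_1)$. The Jacobian of $(\log C_2,\log C_1)$ with respect to $(t_1,t_2)$ is

$$\frac{e(t_1)+e(t_2)-e(t_1+t_2)}{e(t_1)e(t_2)e(t_1+t_2)},$$

and it has the sign of $C_{12}^2-C_{11}C_{22}$. For the Clayton, Gumbel, and Frank families, respectively, $e(t)$ is proportional to $1+t$, to $t/(1-\theta+\theta t^\theta)$ with $0<\theta\le1$, and to $1-\theta\exp(-t)$ with $\theta<1$. Each of these is strictly subadditive.

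*Proposition 2.* In an index design, $E[\omega(W)\mid U,X]=E[\omega(W)\mid S]$. Hence $R-q-b_\omega(R,X)=r_S(U)-r_S(0)$. This has the sign of $U$, and by (6.1) its absolute value is at least $\lambda|F_U(U)-q|$. Also, $|R-p(X)|\le K|F_U(U)-q|$. So the integrand in (3.3) has the sign of $t-p(x)$ and absolute value at least $(\lambda/K)|t-p(x)|$. Integration gives (3.3). Q.E.D.

### 6.2 Proof of Theorem 1

(a) Let $\xi$ be feasible in (2.2). Then $\xi-\xi_g$ is a bounded function of $(U,X)$ with mean zero conditional on $W$. By assumption 1(a), $E(\xi-\xi_g\mid S)=0$. Also, $R=r_S(U)$. Therefore, for every bounded, non-decreasing $\Psi$,

$$E[(\xi-\xi_g)\Psi(R)]=E\big[(\xi-\xi_g)\{\Psi[r_S(U)]-\Psi[r_S(0)]\}\big].$$

Both factors on the right are non-positive if $U\le0$ and non-negative if $U>0$. So the expectation is non-negative.

If $\Psi(r)=r-q$, the second factor is almost surely non-zero. Hence $Q(\xi)>Q(\xi_g)$ unless $\xi=\xi_g$ almost surely. Taking $\Psi=\Gamma'$ and using (2.1) gives (3.1) for Lipschitz convex $\Gamma$. Uniform approximation gives the general case.

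(b) Use the coordinates of (6.1), in which $\xi_g=1\{v\le q\}$. There is a compact rectangle around $(C_1(q,x_0),q)$ on which $\partial r/\partial v<0$. Let $\chi(s)\in[0,1]$ be smooth, not identically zero, and supported in the $s$-side of this rectangle. For small $\epsilon>0$, define

$$\xi_\pm=1\{v\le q\pm\epsilon\chi[C_1(v,x)]\}.$$

These functions equal $\xi_g$ if $|v-q|>\epsilon$. If $|v-q|\le\epsilon$, the derivative of $v\mp\epsilon\chi[C_1(v,x)]$ with respect to $v$ is $1\mp\epsilon\chi'C_{11}$. Where $\chi'\neq0$, the point $(v,x)$ lies in the compact image of the rectangle, on which $C_{11}$ is bounded. So the derivative is positive for small $\epsilon$, and $\xi_\pm$ are rules.

Let $\xi=(\xi_++\xi_-)/2$. Since $U$ is independent of $(S,W)$, we have $E(\xi\mid S,W)=q$, so $\xi$ is feasible. Finally,

$$Q(\xi)-Q(\xi_g)=\frac12\int_0^1\!\int_0^{\epsilon\chi(s)}[r(s,q+t)-r(s,q-t)]\,dt\,ds<0 .$$

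Q.E.D.

### 6.3 Proof of Theorem 2

Fix $c$ and $\omega$, and set $\beta=1+\|\omega\|$. Note that $|\omega(w)|\le\|\omega\|$. The letter $A$ denotes constants that depend only on $L$. Discard cells with $\pi_j=0$.

Let $E_j$ denote expectation conditional on $X\in I_j$, and let $F_j$ be the corresponding distribution function of $Y$. Set $v_j=E_j\,p(X)$. By continuity, there is a $t_j$ between the infimum and supremum of $g$ on $I_j$ with $F_j(t_j)=v_j$. Let $\xi^*$ be the rule that equals $1\{y\le t_j\}$ on $I_j$.

**Lemma 6.1**: For $x\in I_j$ and all $y$,

$$|F_j(y)-F(y\mid x)|+|p(x)-v_j|\le Ah_j, \tag{6.2}$$
$$\|E_j[(\xi^*-\xi_g)k_W]\|+|E_j[(\xi^*-\xi_g)R]|\le Ah_j^2. \tag{6.3}$$

*Proof*: Both inequalities are trivial if $h_j=1$. Otherwise, (6.2) follows directly from assumption 2.

For (6.3), observe that $E_j(\xi^*-\xi_g)=0$. So we may subtract constants from $\mu(Y,X)$ and $R=F(Y\mid X)$. The difference $\xi^*-\xi_g$ vanishes unless $Y$ lies between the infimum and supremum of $g$ on $I_j$. That event has conditional probability at most $Ah_j$, and on it $\mu$ and $F$ vary by at most $Ah_j$. Q.E.D.

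In cell $j$, set $V=F_j(Y)$, which is conditionally uniform. For $t\in[-\infty,\infty]$, define

$$\Lambda_j(t)=E_j\big[1\{Y\le t\}(V-q-\omega(W))\big],$$
$$\hat\Lambda_j(t)=\frac1{n_j}\sum_{X_i\in I_j}1\{Y_i\le t\}(\hat R_i-q-\omega(W_i)).$$

**Lemma 6.2**: There are constants $\Delta_j\ge0$ with $\sum_j\pi_j\Delta_j\le\Delta_c(\omega)$ such that, for all $t$,

$$\Lambda_j(t)-\Lambda_j(t_j)\ge\frac c2[F_j(t)-v_j]^2-\Delta_j-A(\beta+c^{-1})h_j^2 .$$

*Proof*: Write $\xi=1\{Y\le t\}$, $v=F_j(t)$, and $\eta=R-q-\omega(W)$. Let $\Delta_j$ be the positive part of

$$\sup_t\big\{cE_j[F(t\mid X)-p(X)]^2-E_j[(\xi-\xi_g)\eta]\big\}.$$

Consider the rule that uses a nearly optimal $t$ in cells with $\Delta_j>0$ and uses $g$ elsewhere. It shows that $\sum_j\pi_j\Delta_j\le\Delta_c(\omega)$. Now

$$\Lambda_j(t)-\Lambda_j(t_j)=E_j[(\xi-\xi^*)(V-R)]+E_j[(\xi-\xi_g)\eta]-E_j[(\xi^*-\xi_g)\eta].$$

By (6.2), the first term is at least $-Ah_j|v-v_j|\ge-(c/2)(v-v_j)^2-Ah_j^2/c$. By Jensen's inequality, the second is at least $c(v-v_j)^2-\Delta_j$. By (6.3), the third is at most $A\beta h_j^2$ in absolute value. Q.E.D.

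**Lemma 6.3**: For $n_j\ge1$, define

$$Z_j=\sup_t\Big\{(\Lambda_j-\hat\Lambda_j)(t)-(\Lambda_j-\hat\Lambda_j)(t_j)-\frac c4[F_j(t)-v_j]^2\Big\}.$$

Conditional on the cell memberships of the observations, $EZ_j\le Ac^{-1}\beta^{4/3}n_j^{-2/3}$.

*Proof*: The observations in the cell are conditionally iid. Let $\hat E_j$ denote their average, and set $G(v)=(\hat E_j-E_j)1\{V\le v\}$. Almost surely, $1\{Y_i\le t\}=1\{V_i\le v\}$ for all $t$, where $v=F_j(t)$. Summing the mid-ranks gives

$$\hat\Lambda_j(t)=\tfrac12[v+G(v)-q]^2-\tfrac12q^2-\hat E_j[1\{V\le v\}\omega(W)].$$

The same formula holds for $\Lambda_j$ with $G=0$ and $E_j$ in place of $\hat E_j$. Therefore,

$$(\Lambda_j-\hat\Lambda_j)(t)-(\Lambda_j-\hat\Lambda_j)(t_j)=-(v-v_j)G(v)-\tfrac12G(v)^2+\tfrac12G(v_j)^2+H(v),$$

where

$$H(v)=(\hat E_j-E_j)\big[(1\{V\le v\}-1\{V\le v_j\})(\omega(W)+q-v_j)\big].$$

It follows that

$$Z_j\le\frac3c\sup_vG(v)^2+\sup_v\Big[H(v)-\frac c8(v-v_j)^2\Big].$$

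By the Dvoretzky–Kiefer–Wolfowitz inequality, $E\sup_vG(v)^2\le A/n_j$.

Let $H^*(s)=\sup_{|v-v_j|\le s}|H(v)|$. The weight $\omega(W)+q-v_j$ is bounded by $\beta$. Symmetrize, order the observations on each side of $v_j$ by $|V_i-v_j|$, and apply Doob's inequality to the partial sums. This gives

$$EH^*(s)^2\le32\beta^2s/n_j.$$

Choose $s_0$ so that $\beta^2/n_j=c^2s_0^3$. Split the range of $|v-v_j|$ at the points $2^is_0$, and use the inequality $(x-y)_+\le x^2/(4y)$. The result is

$$E\sup_v\Big[H(v)-\frac c8(v-v_j)^2\Big]\le EH^*(s_0)+\sum_{i\ge1}\frac{2EH^*(2^is_0)^2}{c\,4^{i-1}s_0^2}\le Acs_0^2 .$$

Finally, $cs_0^2=c^{-1/3}\beta^{4/3}n_j^{-2/3}$. Q.E.D.

*Proof of Theorem 2(a)*: Define

$$\hat M(\xi)=n^{-1}\sum_i(\xi_i-q)k_{W_i},\qquad \hat\Lambda(\xi)=n^{-1}\sum_i\xi_i[\hat R_i-q-\omega(W_i)].$$

Up to a term that does not depend on $\xi$,

$$\frac{S_n(\xi)}{2a_n}=\hat\Lambda(\xi)+\frac{\|\hat M(\xi)+a_n\omega\|^2}{2a_n}.$$

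The values of $\xi^*$ at the observations are feasible. Therefore,

$$\hat\Lambda(\hat\xi)-\hat\Lambda(\xi^*)\le\frac{\|\hat M(\xi^*)\|^2+n^{-1}}{a_n}+a_n\|\omega\|^2. \tag{6.4}$$

The rule $\xi^*$ is non-random, and $E[(\xi_g-q)k_W]=0$ by (1.2). So (6.3) gives $E\|\hat M(\xi^*)\|^2\le Ah^4+n^{-1}$.

For $0<s\le1$, let $\hat t_j(s)=\max\{Y_i:X_i\in I_j,\ \hat\xi_i\ge s\}$. The order constraints imply that $\hat\xi_i=\int_0^11\{Y_i\le\hat t_j(s)\}\,ds$ in cell $j$. Hence

$$\hat\Lambda(\hat\xi)-\hat\Lambda(\xi^*)=\sum_j\frac{n_j}n\int_0^1\big\{\hat\Lambda_j[\hat t_j(s)]-\hat\Lambda_j(t_j)\big\}ds .$$

On $I_j$, $\hat g=\hat t_j(1/2)$. Set $e_j=F_j[\hat t_j(1/2)]-v_j$. Because $\hat t_j(s)$ is monotone, $|F_j[\hat t_j(s)]-v_j|\ge|e_j|$ on at least half of $(0,1)$. Lemma 6.2 and the definition of $Z_j$ now give

$$\hat\Lambda(\hat\xi)-\hat\Lambda(\xi^*)\ge\sum_j\frac{n_j}n\Big[\frac c8e_j^2-Z_j-\Delta_j-A(\beta+c^{-1})h_j^2\Big]. \tag{6.5}$$

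Combine (6.4) and (6.5), and take expectations. Use Lemma 6.3 together with

$$E(n_j/n)=\pi_j,\qquad n^{-1}\sum_jn_j^{1/3}\le(J/n)^{2/3},\qquad \|\omega\|h^2\le a_n\|\omega\|^2+h^4/a_n.$$

This shows that $E\sum_j(n_j/n)e_j^2$ is bounded by the right-hand side of (3.2).

By (6.2), and because $|e_j|\le1$,

$$d^2(\hat g)\le2\sum_j\pi_je_j^2+Ah^2\le4\sum_j\frac{n_j}ne_j^2+2\sum_j\pi_j1\{n_j<n\pi_j/2\}+Ah^2 .$$

By Chebyshev's inequality, the expectation of the middle term is at most $8J/n$. This proves (3.2) if $J\le n$. If $J>n$, (3.2) is trivial. Q.E.D.

*Proof of Theorem 2(b)*: The rules form a bounded, convex subset of $L_2(P_{YX})$. The set is closed, because a convergent sequence has an almost surely convergent subsequence whose pointwise upper limit is a rule. It is therefore weakly compact.

With $M(\xi)=E[(\xi-q)k_W]$, the expression maximized in $\Delta_c(\omega)$ is

$$cD(\xi)-Q(\xi)+Q(\xi_g)+\langle\omega,M(\xi)\rangle .$$

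This is affine and continuous in each of $\xi$ and $\omega$. By the minimax theorem of Sion (1958), the infimum over $\omega$ and the supremum over the compact convex set of rules can be interchanged. By assumption 3, $M(\xi)=0$ if and only if $\xi$ is feasible in (2.2). Hence

$$\inf_\omega\Delta_c(\omega)=\sup_{\xi\text{ feasible}}\,[cD(\xi)-Q(\xi)+Q(\xi_g)]. \tag{6.6}$$

Fix $\epsilon>0$. The feasible rules with $D\ge\epsilon$ form a weakly compact set that excludes $\xi_g$. Since $g$ is least endogenous, $Q-Q(\xi_g)\ge c$ on this set for some $c\in(0,1]$. For this $c$, the right-hand side of (6.6) is at most $c\epsilon$.

Choose $\omega$ with $\Delta_c(\omega)\le2c\epsilon$. Then (3.2) gives $\limsup_nE\,d^2(\hat g)\le2A\epsilon$. The result follows because $\epsilon$ is arbitrary. Q.E.D.

### 6.4 Proofs of Theorems 3 and 4

*Theorem 3.* In (3.2), use the $\omega$ of assumption 4, for which $\Delta_c(\omega)=0$. Each of $a_n$, $h^2$, $h^4/a_n$, and $(J/n)^{2/3}$ is $O(n^{-2/(\ell+3)})$. So is $1/(na_n)$, because $\ell\ge1$. Q.E.D.

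*Theorem 4.* Since $\mathcal K$ has dimension at least 2, some element of $\mathcal K$ takes the values $1$ and $-1$ at two points. Hence there are a distribution $P_0$ and an $\omega\in\mathcal K$ with $\|\omega\|\le\min(B,1)$, $\int\omega\,dP_0=0$, and $\sigma^2=\int\omega^2dP_0>0$.

Let $(Y,X)$ be uniform on $[0,1]^{\ell+1}$, so that $R=Y$. Let $\delta=1/N$, with $N$ as in Theorem 3 and $n$ large enough that $4\delta<\min(q,1-q)$. Let $\zeta\ne0$ be a Lipschitz function supported in the unit cube, with $|\zeta|\le1$ and $\int\zeta=0$. Set $\chi(t)=\min[1,(2-|t|)_+]$. For a small constant $\epsilon>0$ and signs $\theta_j$ indexed by $j\in\{0,\dots,N-1\}^\ell$, define

$$u_\theta(x)=\epsilon\delta\sum_j\theta_j\zeta(Nx-j),\qquad g_\theta=q+u_\theta,$$

$$b_\theta(y,x)=u_\theta(x)\,\chi\Big(\frac{y-q}\delta\Big)+\lambda\,[\min(y,1)-q-2\delta]_+ ,\qquad \lambda=\frac{2\int u_\theta^2}{q(1-q-2\delta)^2}.$$

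The constant $\lambda$ does not depend on $\theta$ and is $O(\epsilon^2\delta^2)$. Given $(Y,X)=(y,x)$, let $W$ have density $1+b_\theta(y,x)\omega(w)/\sigma^2$ with respect to $P_0$. For small $\epsilon$, this density is at least $1/2$, and $b_\omega=b_\theta$.

We check that the distribution is in $\mathcal H$, with $g=p=g_\theta$. First, $E(\xi_g-q)=\int u_\theta=0$. Second,

$$E[(\xi_g-q)b_\theta]=\int\!\!\int_q^{g_\theta(x)}b_\theta\,dy\,dx+\int\!\!\int_0^1(1\{y\le q\}-q)b_\theta\,dy\,dx=\int u_\theta^2-\frac{q\lambda(1-q-2\delta)^2}2=0 .$$

These two equalities give (1.2). The Lipschitz constants of $g_\theta$ and $b_\theta$ are $O(\epsilon)$, and that of $F$ is $1$. So assumption 2 holds for small $\epsilon$. The function $t-q-b_\theta(t,x)$ vanishes at $t=g_\theta(x)$ and has slope at least $1-\epsilon-\lambda$, which exceeds $2c$ for small $\epsilon$. So (3.3) holds.

If $\theta$ and $\theta'$ differ in one coordinate, the chi-square divergence for one observation is at most

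$$2\sigma^{-2}\int(b_\theta-b_{\theta'})^2\le32\epsilon^2\delta^{\ell+3}/\sigma^2\le32\epsilon^2/(n\sigma^2).$$

By Pinsker's inequality, the distributions of the two samples are within $1/2$ in total variation for small $\epsilon$. Assouad's lemma (Tsybakov 2009, Theorem 2.12) then implies that any estimator of $\theta$ gets at least $N^\ell/4$ signs wrong on average, for some $\theta$.

Here $d^2(\tilde g)$ is the squared $L_2$ distance between $g_\theta$ and the truncation of $\tilde g$ to $[0,1]$. Estimate each $\theta_j$ by the sign that best fits this truncation on cube $j$. Each wrong sign contributes at least $\epsilon^2\delta^{\ell+2}\int\zeta^2$ to $d^2(\tilde g)$. So the maximum risk is at least $\epsilon^2\delta^2\int\zeta^2/4$. Q.E.D.

### 6.5 Proof of Theorem 5

Constants may now depend on $\rho$, $\gamma$, $q$, and the Lipschitz constant of $g$.

*Smoothness and cells.* We have

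$$F(y\mid x)=\Phi\Big(\frac{y-g(x)+z_q-\rho x}{\sqrt{1-\rho^2}}\Big).$$

Given $(Y,X)$, $W$ is $N(\gamma S,1-\gamma^2)$, and $S$ is a Lipschitz function of $(Y,X)$. So assumption 2 holds.

On an interior cell, the derivative of $\alpha^{-1}$ varies by a bounded factor. On the two end cells, $1+x^2\ge(J/\pi)^2$. Hence $h_j\le A(1+x^2)/J$ for all $x\in I_j$, and $h\le A/J$. Inequality (3.2) becomes

$$E\,d^2(\hat g)\le Ac^{-2}\big[\Delta_c(\omega)+n^{-1/2}(1+\|\omega\|^2)\big]. \tag{6.7}$$

*Margin.* Write $R=\Phi(Z)$ and $p(X)=\Phi(z_0)$, where $z_0=(z_q-\rho X)/\sqrt{1-\rho^2}$. Then $Z=\sqrt{1-\rho^2}\,\varepsilon-\rho S$, and

$$r_S(0)=\Phi\big(\sqrt{1-\rho^2}\,z_q-\rho S\big)=\Phi[z_0+\rho^2(Z-z_0)].$$

Fix $z>z_0$. Let $\bar G$ be the survival function of $Z-z_0$ conditional on $X$ and on $z_0\le Z\le z$. It is log-concave with $\bar G(0)=1$, so $\bar G(\rho^2t)\ge\bar G(t)^{\rho^2}$. Therefore,

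$$\int_{z_0}^z\{\Phi(t)-\Phi[z_0+\rho^2(t-z_0)]\}\,d\Phi(t)\ge[\Phi(z)-\Phi(z_0)]^2\int_0^1(v^{\rho^2}-v)\,dv .$$

The last integral is $c_0=(1-\rho^2)/[2(1+\rho^2)]$. By symmetry, the same bound holds if $z<z_0$.

Suppose that $\sup_s|E[\omega(W)\mid S=s]-r_s(0)+q|\le\delta$. Then the left-hand side of (3.3) is at least $c_0[r-p(x)]^2-\delta|r-p(x)|$. It follows that

$$\Delta_{c_0/2}(\omega)\le\delta^2/(2c_0). \tag{6.8}$$

*Choice of $\omega$.* The norm of $\mathcal K$ is given by

$$\|\omega\|^2=2\omega(-\infty)^2+2\pi\int\omega'(w)^2(1+w^2)\,dw.$$

If $\rho=0$, take $\omega=0$. Otherwise, set $\sigma_0^2=1-\gamma^2$ and $\sigma_1^2=\gamma^2/\rho^2$. As a function of $t=\gamma s$, $E[\omega(W)\mid S=s]$ is the convolution of $\omega$ with the $N(0,\sigma_0^2)$ density. The target $r_s(0)-q$ has the form $c_1\pm\Phi[(t-t_0)/\sigma_1]$ for constants $c_1$ and $t_0$.

If $\sigma_1>\sigma_0$, take $\omega(w)=c_1\pm\Phi[(w-t_0)/(\sigma_1^2-\sigma_0^2)^{1/2}]$. This is in $\mathcal K$ and gives $\delta=0$. So (6.7) and (6.8) give the rate $n^{-1/2}$.

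If $\sigma_1\le\sigma_0$, fix $T\ge1$ and set $\chi_T(f)=\min[1,(T+1-|f|)_+]$. Let $\omega(-\infty)=c_1$, and let $\omega'$ have the Fourier transform

$$\pm\exp[it_0f+(\sigma_0^2-\sigma_1^2)f^2/2]\,\chi_T(f).$$

Plancherel's theorem gives

$$\|\omega\|^2\le AT^3\exp[(\sigma_0^2-\sigma_1^2)(T+1)^2].$$

The approximation error vanishes at $-\infty$. Its derivative has a Fourier transform of modulus $e^{-\sigma_1^2f^2/2}[1-\chi_T(f)]$. Fourier inversion therefore shows that we may take

$$\delta=\pi^{-1}\int_T^\infty f^{-1}e^{-\sigma_1^2f^2/2}df\le Ae^{-\sigma_1^2T^2/2}.$$

Set $T^2=(\log n)/(2\sigma_0^2)$. Then (6.7) and (6.8) give

$$E\,d^2(\hat g)\le n^{-\sigma_1^2/(2\sigma_0^2)+o(1)},$$

which is the stated rate. Q.E.D.
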